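\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[numbers]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\TE}{\mathrm{TE}}
\newcommand{\CF}{\mathrm{CF}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Yh}{\widehat{Y}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Counterfactual Fairness without Invertibility\\ by Iterated Mixing of Predictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
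When a model informs decisions about people, Counterfactual Fairness (CF) asks that its output not respond to an intervention on a person's sensitive attribute.
Zhou et al.\ (2024) proved that one weighted average of factual and counterfactual predictions turns the Bayes predictor into the best fair predictor.
Their theorem needs the exogenous variables to be recoverable from the observations and independent of the attribute.
We remove both requirements.
The best fair predictor is the limit of repeated averaging, and discounted averages trace the exact trade-off between squared error and counterfactual variance.
Our main result determines how many counterfactuals must replace the single one.
Assuming only uniform overlap, a plug-in algorithm that samples $n$ counterfactuals has squared error no larger than that of the best fair predictor, and total effect $O(\min\{n^{-1/4},(\gamma n)^{-1/2}\})$.
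Here $\gamma\ge0$ is a spectral gap that the algorithm need not know.
We prove a matching lower bound for all adaptive black-box procedures.
Thus, in the worst case, $\Theta(\tau^{-4})$ counterfactuals are necessary and sufficient for total effect $\tau$.
\end{abstract}

\section{Introduction}

Predictions made by machine learning models now affect who is hired, treated or granted credit.
Counterfactual Fairness (CF) \citep{kusner} expresses a natural demand on such predictions: a person should receive the same one in the world where only their sensitive attribute has been set differently.
Two questions follow. How much accuracy does this demand cost, and how can an accurate but unfair model be repaired at that cost and no more?

Zhou et al.\ \citep{zhou} answered both for a class of causal models.
Suppose that the binary attribute $A$ is independent of the exogenous variables $U$, and that the features $X$ determine $U$ given $A$.
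Each point $(x,a)$ then has a unique counterfactual $x_{1-a}$.
They proved that the best fair predictor is obtained from the Bayes predictor $\phi^*$ as
\begin{equation}\label{eq:pcf}
\PP(A=a)\,\phi^*(x,a)+\PP(A=1-a)\,\phi^*(x_{1-a},1-a),
\end{equation}
and they computed its excess risk. The resulting method is called Plug-in Counterfactual Fairness (PCF).
Generali Lince et al.\ \citep{lince} later found the optimal regressor for a version of CF in which noise is resampled. They too assume a latent variable that is independent of the attribute and exactly recoverable.

Recoverability can fail as soon as features are rounded or a relevant variable goes unrecorded.
Counterfactuals are then random.
Averaging \eqref{eq:pcf} over the posterior of $U$ is in general not fair, because the factual and the counterfactual observation lead to different posteriors.
Fair predictors can still be described abstractly, as functions of an invariant part of the features \citep{veitch,anthis}.
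That description gives no way to repair a given model, and it does not say how hard the repair is.

We show that the averaging step has to be applied again to the counterfactuals, then to their counterfactuals, and so on, and we determine the cost up to a constant factor. Our contributions are the following.
\begin{enumerate}
\item We extend the formula \eqref{eq:pcf} and its excess risk to every causal model with a finite-valued attribute. Under overlap we also give the whole trade-off curve between squared error and counterfactual variance (Theorems~\ref{thm:opt} and~\ref{thm:trade}).
\item We give a plug-in algorithm that uses $n$ sampled counterfactuals and coincides with PCF under the assumptions of \citep{zhou}. Its squared error never exceeds the optimal fair risk, and its total effect is $O(\min\{n^{-1/4},(\gamma n)^{-1/2}\})$ in any dimension (Theorem~\ref{thm:upper}).
\item We prove that no adaptive black-box procedure of comparable accuracy has a better rate in $n$ and $\gamma$ (Theorem~\ref{thm:lower}).
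\item We show that the cost of perfect CF is discontinuous at invertible models, so that high mutual information cannot stand in for invertibility in the earlier theorem (Section~\ref{sec:example}).
\end{enumerate}

\section{Preliminaries}

\paragraph{Notation}
The sensitive attribute $A$ takes values in a finite set $\mathcal A$. The features $X$ and the exogenous variables $U$ take values in standard Borel spaces.
We write $Z=(X,A)$, let $\mu$ be its law, and use $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ for $L^2(\mu)$.
In \emph{regression} the target has $\E Y^2<\infty$ and $\ell$ is the squared loss.
In \emph{classification} $Y\in\{0,1\}$ and $\ell$ is the cross-entropy with natural logarithms.
The risk is $\R(\phi)=\E\,\ell(\phi(Z),Y)$. It is minimized by $\phi^*(z)=\E[Y\mid Z=z]$, with value $\R^*$.

\paragraph{Counterfactual}
In a structural causal model \citep{pearl} we can write $X=F(U,A)$, where $U$ collects all exogenous inputs of the features.
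Setting the attribute to $a$ produces the observation $Z^a=(F(U,a),a)$.
We allow any measurable $F$ and any joint law of $(U,A,Y)$.

\paragraph{Counterfactual Fairness}
We measure unfairness in two ways.

\begin{definition}
The \emph{total effect} and the \emph{counterfactual variance} of a predictor $\phi$ are
\[
\TE(\phi)=\max_{a,b}\E|\phi(Z^a)-\phi(Z^b)|,\qquad
\V(\phi)=\E\Var(\phi(Z)\mid U).
\]
A predictor is \emph{fair} if its total effect is zero. The least risk of a fair predictor is $\R^*_\CF$.
\end{definition}

For binary $A$, $\TE$ is the metric of \citep{zhou}.
A randomized predictor has the form $\Yh=\phi(Z,\Omega)$, with a seed $\Omega$ independent of $(U,A,Y)$.
The seed is exogenous, so its total effect is computed from $\Yh^a=\phi(Z^a,\Omega)$, with the same seed in every world.

\section{Counterfactual Fairness via Iterated Mixing}

\subsection{Problem Setup}

Let $\pi_a(u)=\PP(A=a\mid U=u)$. The only structural condition that we ever use is the following.

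\begin{assumption}[Overlap]\label{asm}
Almost surely, $\pi_a(U)>0$ for all $a$. We speak of \emph{$\kappa$-overlap} if $\pi_a(U)\ge\kappa>0$ for all $a$.
\end{assumption}

Independence of $A$ and $U$ gives $\kappa$-overlap with $\kappa=\min_a\PP(A=a)$.
Define
\[
B\phi(u)=\sum_{b\in\mathcal A}\pi_b(u)\,\phi(F(u,b),b),
\qquad
T\phi(z)=\E[B\phi(U)\mid Z=z].
\]
The \emph{mixing operator} $T$ averages predictions over all worlds and then over the posterior of $U$.

Let $\C$ be the $\sigma$-field of measurable sets $E$ such that $1_E(Z^a)=1_E(Z^b)$ almost surely for all $a,b$.
Let $\Pi\phi=\E_\mu[\phi\mid\C]$.
We write $C$ for the corresponding information $Z^{-1}(\C)$, which is the part of the observation that all worlds share.
The first part of the next lemma is Lemma~3.1 of \citep{veitch} in our notation.
Proofs are collected in Appendix~\ref{app}.

\begin{lemma}\label{lem:fair}
A predictor is fair if and only if it is $\C$-measurable.
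The operator $T$ is self-adjoint on $L^2(\mu)$, with $0\le T\le I$ and $\V(\phi)=\ip{\phi}{(I-T)\phi}$.
Under overlap, $\phi\in L^2(\mu)$ is fair if and only if $T\phi=\phi$.
\end{lemma}

The \emph{gap} of the model is the largest $\gamma\in[0,1]$ such that $\V(\phi)\ge\gamma\|\phi-\Pi\phi\|^2$ for all $\phi\in L^2(\mu)$. It may be zero.

\subsection{Optimal Fair Predictor and Inherent Trade-off}

We first identify the best fair predictor.

\begin{theorem}\label{thm:opt}
In every model and for both losses, $\phi^*_\CF=\Pi\phi^*$ has the least risk among fair predictors, randomized ones included. Under overlap,
\[
\phi^*_\CF=\lim_{k\to\infty}T^k\phi^*\qquad\text{in }L^2(\mu).
\]
With no assumption at all, $\phi^*_\CF=\lim_k\widetilde T^k(w\phi^*)$. Here $\widetilde T$ and $\widetilde\mu$ belong to the model in which $A$ is redrawn uniformly and independently of $U$, and $w=d\mu/d\widetilde\mu$.
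\end{theorem}

The next result gives the cost of perfect fairness and of each intermediate level of counterfactual variance.

\begin{theorem}\label{thm:trade}
In every model,
\[
\R^*_\CF-\R^*=
\begin{cases}
\E\Var(\phi^*(Z)\mid C)&\text{in regression},\\
I(A;Y\mid C)+I(X;Y\mid A,C)&\text{in classification}.
\end{cases}
\]
In regression under overlap, let $\nu$ be the spectral measure of $I-T$ at $\phi^*-\phi^*_\CF$. For $\lambda\ge0$, the predictor
\[
\phi_\lambda=\sum_{j\ge0}\frac{\lambda^j}{(1+\lambda)^{j+1}}\,T^j\phi^*
\]
has the least risk among all $\phi$ with $\V(\phi)\le\V(\phi_\lambda)$, and
\[
\V(\phi_\lambda)=\int\frac{s}{(1+\lambda s)^2}\,\nu(ds),\qquad
\R(\phi_\lambda)-\R^*=\int\Big(\frac{\lambda s}{1+\lambda s}\Big)^2\nu(ds).
\]
Every budget in $(0,\V(\phi^*)]$ equals $\V(\phi_\lambda)$ for some $\lambda$.
\end{theorem}

These statements contain Theorems~3.3 and~3.4 of \citep{zhou}.
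Under the assumptions made there, $U$ is a function of $Z$. Hence $T^2=T$, the gap is one, $C$ carries the same information as $U$, and $T\phi^*$ is \eqref{eq:pcf}.
The regression cost becomes $\V(\phi^*)$ and the classification cost becomes $I(A;Y\mid U)$.
The extra term $I(X;Y\mid A,C)$ is therefore due to non-invertibility. It measures predictive information within a group that no fair predictor may use.

\subsection{Method with Sampled Counterfactuals}

Neither $\C$ nor the limit in Theorem~\ref{thm:opt} is usually available. We assume only that counterfactuals can be sampled.

An \emph{oracle} for a model is a fixed measurable map $(z,\omega)\mapsto u$ such that, for $\mu$-almost every $z$, a uniform $\omega\in(0,1]$ yields a draw from the law of $U$ given $Z=z$.
A \emph{call} at $(z,\omega)$ returns $u$, the weights $\pi_b(u)$, the points $(F(u,b),b)$, and the values of the pretrained predictor $\phi$ at these points.
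Outside the support of $\mu$ the oracle may return an error symbol.
An \emph{$n$-call procedure} receives $Z$, $\phi(Z)$ and a seed. It makes at most $n$ calls, at adaptively chosen pairs $(z,\omega)$, and outputs a prediction.
PCF is a one-call procedure. Algorithm~\ref{alg} runs $k$ chains of length $k$, so it makes $n=k^2$ calls.

\begin{algorithm}[ht]
\caption{Iterated Counterfactual Mixing}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} pretrained predictor $\phi$, oracle, test point $z$, integer $k\ge1$
\FOR{$i=1,\dots,k$}
\STATE $z_0\gets z$
\FOR{$j=1,\dots,k$}
\STATE draw $u_j$ from the law of $U$ given $Z=z_{j-1}$
\STATE $y_{ij}\gets\sum_b\pi_b(u_j)\,\phi(F(u_j,b),b)$
\STATE draw $a_j\sim\pi(u_j)$ and set $z_j\gets(F(u_j,a_j),a_j)$
\ENDFOR
\ENDFOR
\STATE {\bfseries Output:} $\Yh=k^{-2}\sum_{i,j}y_{ij}$
\end{algorithmic}
\end{algorithm}

Under the assumptions of \citep{zhou} all the $u_j$ coincide, and the output is that of PCF for every $k$.
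In general, performance is governed by
\[
r(n,\gamma)=\min\{n^{-1/4},(\gamma n)^{-1/2}\},\qquad r(n,0)=n^{-1/4}.
\]

\subsubsection{What $n$ counterfactuals achieve}

\begin{theorem}\label{thm:upper}
Consider any model with $\kappa$-overlap and gap $\gamma\ge0$. Let $\Yh$ be the output of Algorithm~\ref{alg} for $\phi\in L^2(\mu)$, and let $n=k^2$.
\begin{enumerate}
\item[(i)] The total effect satisfies $\TE(\Yh)\le\sqrt{6/\kappa}\;\|\phi-\Pi\phi\|\;r(n,\gamma)$.
\item[(ii)] In regression,
\[
\sqrt{\R(\Yh)-\R^*}\le\|\phi-\phi^*\|+\inf_{\psi\in L^2(\mu)}\Big\{\sqrt{\R(\psi)-\R^*}+\sqrt{k\,\V(\psi)}\Big\}.
\]
In particular, $\phi=\phi^*$ gives $\R(\Yh)\le\R^*_\CF$ for every $k$.
\item[(iii)] In classification with $\phi=\phi^*$, the smoothed output $(k\Yh+1)/(k+2)$ obeys the bound in (i) and has risk at most $\R^*_\CF+1/(k+1)$.
\end{enumerate}
\end{theorem}

No smoothness or mixing condition is needed, and the fairness bound holds for any pretrained predictor.
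The inequality $\R(\Yh)\le\R^*_\CF$ already accounts for the Monte Carlo noise.
Part (ii) is informative even when the only fair predictors are constants, since the algorithm also competes with every $\psi$ whose counterfactual variance is small compared with $1/k$.

\subsubsection{What $n$ counterfactuals cannot achieve}

One might hope to beat $n^{-1/4}$ by branching the chains, by steering them with the predictions seen so far, or by exploiting the seed that the worlds share.
None of this helps.
Let $\mathfrak M_\gamma$ be the class of finitely supported models, each equipped with an oracle, in which
\begin{itemize}
\item $X\in[0,1]$, and $A$ is a fair coin independent of $U$;
\item $Y=\phi^*(Z)\in\{0,1\}$;
\item the gap is at least $\gamma$.
\end{itemize}

\begin{theorem}\label{thm:lower}
Let $n\ge1$ and $0\le\gamma\le1/36$, and fix either loss.
Suppose that an $n$-call procedure, given $\phi=\phi^*$, has $\R(\Yh)\le\R^*_\CF+10^{-4}$ on every model in $\mathfrak M_\gamma$.
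Then on some model in $\mathfrak M_\gamma$,
\[
\TE(\Yh)\ge10^{-8}\,r(n,\gamma).
\]
\end{theorem}

The constants are not optimized.
On $\mathfrak M_\gamma$ we have $\kappa=1/2$ and $\|\phi^*-\Pi\phi^*\|\le1/2$, so Algorithm~\ref{alg} with $k=\lfloor\sqrt n\rfloor$ has total effect at most $4r(n,\gamma)$.
Hence, for small $\tau$, the number of calls needed for optimal fair accuracy and total effect $\tau$ on $\mathfrak M_\gamma$ is
\[
\Theta\big(\min\{\tau^{-4},\ \gamma^{-1}\tau^{-2}\}\big),
\]
and one algorithm attains it for all these $\gamma$ at once.
Informally, two costs multiply. The factual and counterfactual runs need about $\tau^{-2}$ independent observations to agree within $\tau$, and each observation can take $\min\{\tau^{-2},\gamma^{-1}\}$ calls to reach.

\section{Related Works}

\textbf{Fairness Notions}
CF is due to Kusner et al.\ \citep{kusner}.
Veitch et al.\ \citep{veitch} identified the invariant part of the features, which is a common part in the sense of G\'acs and K\"orner \citep{gk}.
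That the conditional mean given this part minimizes risk is already used in \citep{anthis}, so the first sentence of Theorem~\ref{thm:opt} is not new, and the excess risk of perfect CF follows from it directly.
Nilforoshan et al.\ \citep{nil} used a Markov chain on counterfactual covariates to show that path-specific fairness can force constant policies.
Fawkes and Evans \citep{fawkes} showed that in almost all discrete models the invariant functions depend only on non-descendants.
These results describe which predictors are fair. Theorems~\ref{thm:upper} and~\ref{thm:lower} concern how to reach the accuracy of the best one by sampling.

\textbf{Methods for Fairness}
Earlier methods combine features or predictions across worlds in a single step \citep{wang,zuo,zhou}.
Our chain is the data augmentation chain \citep{tw}, whose operator is known to be positive \citep{lwk}. The convergence of $T^k$ is an instance of alternating projections \citep{dks}.
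Our procedures are local computation algorithms in the sense of \citep{lca}.
The lower bound borrows two ideas: revealing a random graph one query at a time \citep{gr}, and the coin argument for replicable algorithms \citep{ilps}.
The coin argument alone accounts for a factor $\tau^{-2}$. The second factor comes from Lemma~\ref{lem:lip}, which limits what an adaptive branching exploration can learn.

\textbf{Trade-off between Fairness and Accuracy}
The closest work is \citep{zhou}, whose optimality theorem and excess risk formulas are special cases of ours.
Chzhen and Schreuder \citep{cs} found the trade-off curve for demographic parity.
Generali Lince et al.\ \citep{lince} reduce CF with resampled noise to demographic parity given a recoverable latent variable, and they treat both exact and relaxed constraints.
Their fairness notion differs from ours, and their $n^{-1/3}$ rates count post-processing data rather than oracle calls, so neither set of results implies the other.
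The predictor $\phi_\lambda$ is a form of Laplacian smoothing, which Petersen et al.\ \citep{petersen} proposed for individual fairness on a similarity graph.

\section{A Synthetic Example}\label{sec:example}

We report no experiments. Instead we solve one model exactly, to examine the suggestion in \citep{zhou} that strong mutual information between the features and the latent variable may replace invertibility in practice.

\paragraph{Model}
Let $A$ be a fair coin and let $G,W_0,W_1,\epsilon$ be standard normal, all independent. For $0<\rho\le1$ put $U=(G,W_0,W_1)$ and
\[
X=A+\sqrt\rho\,G+\sqrt{1-\rho}\,W_A,\qquad Y=G+\epsilon .
\]
Each group measures the latent confounder $G$ with its own noise. The information $I(X;G\mid A)=-\frac12\log(1-\rho)$ tends to infinity as $\rho\to1$.

\paragraph{Results}
We have $\phi^*(x,a)=\sqrt\rho\,(x-a)$. The features in the two worlds have correlation $\rho$, so $T\phi^*=\frac{1+\rho}{2}\phi^*$.
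For $\rho<1$, no finite iterate $T^k\phi^*$ is fair, $\phi^*_\CF=0$, and
\[
\R^*_\CF-\R^*=\rho .
\]
At $\rho=1$ the model is invertible in $G$ and the cost is zero.
The invertible formula gives zero for every $\rho$, because $\E[Y\mid U,A]$ does not depend on $A$.
For perfect CF, it thus misses the entire explained variance in models arbitrarily close to invertible ones.

For approximate CF the suggestion is borne out in this model.
When $\rho<1$, the measure $\nu$ has mass $\rho$ at $s=(1-\rho)/2$. By Theorem~\ref{thm:trade}, the cost of the constraint $\V\le v$ is
\[
\Big(\sqrt\rho-\sqrt{2v/(1-\rho)}\Big)_+^2 ,
\]
which vanishes once $v\ge\rho(1-\rho)/2$.

\section{Conclusion and Discussion}

\paragraph{Conclusion}
Mixing factual and counterfactual predictions remains optimal without invertibility or independence, provided that it is iterated.
Losing invertibility raises the number of counterfactuals from one to $\Theta(\tau^{-4})$ in the worst case, and a plain average over $\sqrt n$ chains of length $\sqrt n$ attains the optimal rate.

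\paragraph{Access to counterfactuals}
We assume an exact sampler and do not address how the causal model is identified.
The lower bound concerns black-box access. A method that can inspect the structural equations may do better on particular models.

\paragraph{Remaining questions}
Our exact curve is for counterfactual variance under squared loss. We do not give the corresponding curve for positive budgets of total effect.
We also have not determined the optimal dependence on $\kappa$.

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:fair}}

If $\phi$ is fair, the preimage of every Borel set lies in $\C$.
Conversely, if $\{\phi\le t\}\in\C$ for all rational $t$, then $\phi(Z^a)=\phi(Z^b)$ almost surely.

Since $B\phi(U)=\E[\phi(Z)\mid U]$, the map $B$ is an $L^2$ contraction, with adjoint $B^*g(z)=\E[g(U)\mid Z=z]$.
So $T=B^*B$ is self-adjoint and $0\le T\le I$. Moreover,
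\[
\ip{\phi}{(I-T)\phi}=\E\phi(Z)^2-\E(B\phi(U))^2=\V(\phi)=\E\sum_a\pi_a(U)\big(\phi(Z^a)-B\phi(U)\big)^2 .
\]
The left side vanishes exactly when $T\phi=\phi$. Under overlap, the right side vanishes exactly when $\phi$ is fair.
Overlap also makes the law of each $Z^a$ absolutely continuous with respect to $\mu$, because $\mu(E)\ge\E[\pi_a(U)1_E(Z^a)]$. Hence changes on $\mu$-null sets affect no world. \qed

\subsection{Proof of Theorem~\ref{thm:opt}}

For both losses, the best $C$-measurable prediction is $\E[Y\mid C]=\Pi\phi^*(Z)$.
By Lemma~\ref{lem:fair}, it is the best deterministic fair predictor.
A fair randomized predictor is fair for almost every value of its seed, so it cannot do better.

By the spectral theorem, $T^k$ converges strongly to the orthogonal projection onto $\ker(I-T)$. Under overlap this projection is $\Pi$, again by Lemma~\ref{lem:fair}.

In general $\mu\le|\mathcal A|\widetilde\mu$, so $w\le|\mathcal A|$ and $w\phi^*\in L^2(\widetilde\mu)$.
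The redrawn model has overlap and the same $\C$.
Thus $\widetilde T^k(w\phi^*)$ converges to $\E_{\widetilde\mu}[w\phi^*\mid\C]$ in $L^2(\widetilde\mu)$, and hence in $L^2(\mu)$.
For $E\in\C$ the variable $1_E(Z^a)$ does not depend on $a$, so $\mu(E)=\widetilde\mu(E)$.
Also $\int_Ew\phi^*\,d\widetilde\mu=\int_E\phi^*\,d\mu$.
The limit is therefore $\E_\mu[\phi^*\mid\C]$. \qed

\subsection{Proof of Theorem~\ref{thm:trade}}

In regression, $\R(\phi)-\R^*=\|\phi-\phi^*\|^2$, and $\phi=\Pi\phi^*$ gives the first formula.
In classification, the excess risk is $H(Y\mid C)-H(Y\mid Z)$. This equals $I(X,A;Y\mid C)$ because $Z$ determines $C$, and the chain rule gives the second formula.

The strictly convex functional $\|\phi-\phi^*\|^2+\lambda\ip{\phi}{(I-T)\phi}$ is minimized at $(I+\lambda(I-T))^{-1}\phi^*$, whose Neumann series is $\phi_\lambda$.
So $\V(\phi)\le\V(\phi_\lambda)$ implies $\R(\phi)\ge\R(\phi_\lambda)$.
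The two integrals follow from the spectral theorem, since $(I-T)\phi^*_\CF=0$.
By dominated convergence, $\V(\phi_\lambda)$ is continuous in $\lambda$ and tends to zero. It equals $\V(\phi^*)$ at $\lambda=0$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $Z_0=Z,U_1,Z_1,U_2,\dots$ be one chain of the algorithm, continued indefinitely.
Each pair $(U_j,Z_{j-1})$ and each pair $(U_j,Z_j)$ has the law of $(U,Z)$.
In particular, for fair $f$,
\begin{equation}\label{eq:const}
f(Z_0)=Bf(U_1)=f(Z_1)=Bf(U_2)=\cdots\quad\text{almost surely}.
\end{equation}
For any $f\in L^2(\mu)$, put
\[
S_f=\frac1k\sum_{j=1}^kBf(U_j),\qquad \bar T=\frac1k\sum_{j=1}^kT^j,\qquad c_j=\ip{f}{T^jf}\ge0 .
\]
The output $\Yh_f$ of the algorithm for the predictor $f$ is linear in $f$. It is the mean of $k$ copies of $S_f$ that are independent given $Z$.
We have $\E[Bf(U_j)\mid Z]=T^jf(Z)$.
The chain $(U_j)$ has transition operator $BB^*$, so $\E[Bf(U_i)Bf(U_j)]=c_{|i-j|+1}$.
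Each value of $|i-j|$ occurs for at most $2k$ pairs. Hence
\begin{equation}\label{eq:second}
\E S_f^2\le\frac2k\sum_{j=1}^kc_j=2\ip{f}{\bar Tf}=2\,\E[S_ff(Z)] .
\end{equation}

\paragraph{Part (i).}
Let $f=\phi-\Pi\phi$. By \eqref{eq:const}, $\Yh_\phi=\Pi\phi(Z)+\Yh_f$, and by absolute continuity the same holds in every world. So $\TE(\Yh_\phi)=\TE(\Yh_f)$.

Put $h=\bar Tf$ and $Q=\ip{f}{\bar Tf}/k$.
Since $(I-T)\bar T=(T-T^{k+1})/k\le I/k$, we have $\V(h)\le Q$.
On the orthogonal complement of the fair functions, $I-T\ge\gamma I$, and so $\bar T\le\min\{1,1/(k\gamma)\}I$ there. Thus
\[
Q\le\|f\|^2\,r(n,\gamma)^2 .
\]
By \eqref{eq:second}, $\E(\Yh_f-h(Z))^2\le\E S_f^2/k\le2Q$.
The seed is independent of $(U,A)$, so $\E[\Yh_f\mid U,A]=h(Z)$ and
\[
\E\big(\Yh_f-Bh(U)\big)^2=\E\big(\Yh_f-h(Z)\big)^2+\V(h)\le3Q .
\]
On the other hand, for $a\ne b$,
\[
\E\big(\Yh_f-Bh(U)\big)^2=\E\sum_{a'}\pi_{a'}(U)\big(\Yh_f^{a'}-Bh(U)\big)^2\ge\frac\kappa2\,\E\big(\Yh_f^a-\Yh_f^b\big)^2 .
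\]
By the Cauchy--Schwarz inequality, $\TE(\Yh_f)\le\sqrt{6Q/\kappa}$.

\paragraph{Part (ii).}
Let $\mathcal N(f)^2=\E(\Yh_f-f(Z))^2$. By convexity and \eqref{eq:second},
\[
\mathcal N(f)^2\le\E(S_f-f(Z))^2\le\|f\|^2 .
\]
For $t\in[0,1]$ we have $1+t-2t^j\le(2j-1)(1-t)$. So convexity also gives
\[
\mathcal N(f)^2\le\frac1k\sum_{j=1}^k\E\big(Bf(U_j)-f(Z)\big)^2
=\frac1k\sum_{j=1}^k\ip{f}{(I+T-2T^j)f}\le k\,\V(f).
\]
Likewise $\E\Yh_f^2\le\|f\|^2$.
By linearity and the triangle inequality, for every $\psi$,
\begin{align*}
\big(\E(\Yh_\phi-\phi^*(Z))^2\big)^{1/2}
&\le\big(\E\Yh_{\phi-\phi^*}^2\big)^{1/2}+\mathcal N(\phi^*-\psi)+\mathcal N(\psi)\\
&\le\|\phi-\phi^*\|+\|\phi^*-\psi\|+\sqrt{k\,\V(\psi)} .
\end{align*}
This is the stated inequality. For the last claim take $\psi=\phi^*_\CF$.

\paragraph{Part (iii).}
We first show that $\R(T^j\phi^*)\le\R^*_\CF$.
Rename the chain $Z_0,U_1,Z_1,\dots$ as $\Xi_0,\Xi_1,\Xi_2,\dots$.
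The path $(\Xi_0,\dots,\Xi_{2j})$ has the same law as its reversal, and it is independent of $Y$ given $Z$. Hence
\[
m_j:=\E[Y\mid \Xi_j]=\E[\phi^*(\Xi_0)\mid \Xi_j]=\E[\phi^*(\Xi_{2j})\mid \Xi_j].
\]
By the Markov property, $\E[m_j\mid Z,Y]=T^j\phi^*(Z)$.
The loss is convex in the prediction, so $\R(T^j\phi^*)\le\E\,\ell(m_j,Y)$.
Now $m_j$ is the best prediction based on $\Xi_j$, and $\phi^*_\CF(Z)$ is a function of $\Xi_j$ by \eqref{eq:const}. Thus $\E\,\ell(m_j,Y)\le\R^*_\CF$.
By convexity, $\R(\bar T\phi^*)\le\R^*_\CF$ as well.

Given $Z$, the variable $k\Yh$ is a sum of $k$ independent variables in $[0,1]$, each with mean $h=\bar T\phi^*(Z)$.
Using $t^s\le1-s+st$ for $s\in[0,1]$, we get
\[
\E\Big[\frac1{k\Yh+1}\,\Big|\,Z\Big]=\int_0^1\E[t^{k\Yh}\mid Z]\,dt\le\int_0^1(1-h+ht)^k\,dt\le\frac1{(k+1)h}.
\]
Write $\widetilde Y=(k\Yh+1)/(k+2)$. Jensen's inequality gives $\E[-\log\widetilde Y\mid Z]\le-\log h+\log\frac{k+2}{k+1}$.
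The same holds for $1-\widetilde Y$ and $1-h$.
Since $Y$ and $\widetilde Y$ are independent given $Z$, we obtain $\R(\widetilde Y)\le\R(\bar T\phi^*)+1/(k+1)$.
Finally, smoothing multiplies the total effect by $k/(k+2)$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We construct a random model. We show that an accurate procedure must be correlated with $Y$, and then that such correlation forces a total effect.
Clipping to $[0,1]$ increases neither the squared loss nor the total effect, so we assume $\Yh\in[0,1]$. Set
\[
L=\big\lfloor\min\{n^{1/4},1/(6\sqrt\gamma)\}\big\rfloor\ge1 .
\]
Then
\begin{equation}\label{eq:L}
L\le\frac{\sqrt n}{L},\qquad \frac1{36L^2}\ge\gamma,\qquad \frac L{\sqrt n}\ge\frac{r(n,\gamma)}{12}.
\end{equation}

\paragraph{Step 1: the models.}
Let $M$ and $N$ be large integers, with $M$ divisible by $4$.
For each $\theta\in\{j/M:M/4\le j\le3M/4\}$, take a \emph{spider}: a hub with $M$ legs, each a path of $3L$ edges.
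Give $\theta M$ of its legs the label $1$ and the others the label $0$.
The \emph{depth} of a vertex is its distance from the hub.
In the disjoint union of the spiders, replace each vertex by $N$ copies and each edge by a complete bipartite graph. Copies inherit depth and label.

Give every vertex and edge an independent uniform name in $[0,1]$. The names are almost surely distinct.
At each vertex, independently order the incident edges uniformly at random.
Each outcome of these choices defines a model and an oracle:
\begin{itemize}
\item $U$ is the name of a uniform edge, and $A$ is an independent fair coin.
\item $F(u,a)$ is the name of the endpoint of $u$ whose depth has parity $a$.
\item $Y=1$ if the vertex $X$ has label $1$ and depth greater than $2L$. Otherwise $Y=0$.
\item At a vertex $v$, presented with the parity of its depth, the oracle returns the edge in position $\lceil\omega\deg v\rceil$. Elsewhere it returns the error symbol.
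\end{itemize}

The fair functions are those that are constant on components, so $C$ is the index $\theta$ of the spider.
Here $T=(I+P)/2$, where $P$ is simple random walk, and $\V(f)=\frac14\E(f(Z^0)-f(Z^1))^2$.
On functions that have mean zero on each set of $N$ copies, $P=0$ and $I-T=I/2$.
Their orthogonal complement is invariant under $T$ and consists of functions on the original spiders.
For such $f$ and a vertex $v$ on a given leg, $(f(v)-f(\text{hub}))^2$ is at most $3L$ times the sum of the squared increments along that leg. Averaging gives
\[
\|f-\Pi f\|^2\le\E\big(f(Z)-f(\text{hub})\big)^2\le(3L)^2\,\E\big(f(Z^0)-f(Z^1)\big)^2=36L^2\,\V(f).
\]
By \eqref{eq:L}, the model belongs to $\mathfrak M_\gamma$.

\paragraph{Step 2: accuracy forces covariance.}
The depth of $X$ exceeds $2L$ with probability $q=(L-\frac12)/(3L)\in[\frac16,\frac13]$.
So $\phi^*_\CF=q\theta$ and $\bar y:=\E Y=q/2$.
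Let $\R_0$ be the risk of the constant $\bar y$. Since $\Var\theta\ge1/48$,
\[
\R_0-\R^*_\CF\ge\Var(q\theta)\ge1/1728 .
\]
For cross-entropy, the first inequality follows from Pinsker's inequality.

For squared loss, $\R_0-\R(\Yh)=2\Cov(\Yh,Y)-\E(\Yh-\bar y)^2\le2\Cov(\Yh,Y)$.
For cross-entropy, $\log t\le t-1$ gives $\R_0-\R(\Yh)\le\Cov(\Yh,Y)/(\bar y(1-\bar y))$, and $\bar y(1-\bar y)\ge1/14$.
In both cases the hypothesis of the theorem implies, on each of our models,
\begin{equation}\label{eq:covlow}
\E[\Yh(Y-q/2)]=\Cov(\Yh,Y)\ge\frac1{14}\Big(\frac1{1728}-10^{-4}\Big)\ge2\cdot10^{-5}.
\end{equation}

\paragraph{Step 3: an idealized experiment.}
Fix the seed, so that the procedure is deterministic, and average over the random model.
A call at a name that the run has not yet seen almost surely returns the error symbol, so we may ignore such calls.
We also tell the procedure the degree of every vertex it sees.
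We may then assume that it never asks twice for the same position at the same vertex.

An \emph{ideal run} with parameter $\theta\in[\frac14,\frac34]$ starts from a root with a given depth and label and a uniform name. It grows a tree, in which each call at a node creates a new child.
\begin{itemize}
\item The depth of the child differs from that of its parent by an independent fair sign. At depths $0$ and $3L$ the step is forced.
\item A child of a hub node, meaning a node of depth $0$, gets a fresh Bernoulli$(\theta)$ label. Hub nodes have no label, and all other children inherit the label of their parent.
\item The child and the new edge get fresh uniform names.
\end{itemize}
The procedure sees the names, the parity of the depth, the value of $\phi^*$, and the degree that a vertex of this depth has in Step~1.

In the \emph{ideal experiment}, $\theta$ is uniform on $[\frac14,\frac34]$, $\sigma$ is Bernoulli$(\theta)$, and $d$ is independent and uniform on $\{1,\dots,3L\}$.
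Given these, two independent ideal runs start at depths $d-1$ and $d$, with label $\sigma$.
The run whose starting depth has parity $a$ outputs $\Yh^a$.
A fair coin $A$ selects the factual run. Its starting depth is $D$, its output is $\Yh$, and $Y=\sigma1\{D>2L\}$.

We claim that the real and ideal experiments can be coupled so that $(\Yh^0,\Yh^1,A,Y)$ agree except with probability
\[
\eta=\frac{2n(2n+2)}N+\frac{2n+1}M .
\]
In the real experiment, reveal names and orderings only when one of the two runs asks for them.
A call at a new position returns a uniform neighbor among those not yet returned at that vertex.
Generate it by drawing a uniform neighbor and redrawing if necessary.
All degrees are at least $N$, and at most $2n+2$ vertices are ever seen.
So, except with probability $2n(2n+2)/N$, every first draw is a vertex that neither run has seen.
In that case the runs stay disjoint and all names are fresh.
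The depths and labels of the first draws follow the ideal rules, with $\theta$ uniform on the grid.
Finally, the discrete and continuous $\theta$ can be coupled within $1/M$, and at most $2n+1$ labels are drawn. This proves the claim.

\paragraph{Step 4: a run learns few labels.}
We need a maximal inequality for walks indexed by a forest.

\begin{lemma}\label{lem:forest}
Put independent fair signs on the edges of a fixed rooted forest with $j$ edges. Let $\Sigma_v$ be the sum of the signs on the path from the root to $v$. Then $\PP(\max_v|\Sigma_v|\ge L)\le2j/L^2$.
\end{lemma}

\begin{proof}
Merge the roots, and let $\Sigma^*=\max_v\Sigma_v\ge0$.
Let $\xi_i$ be the signs on the edges at the root, and let $\Sigma_i^*$ be the corresponding maxima for the subtrees below them.
Then $(\Sigma^*)^2\le\sum_i(\xi_i+\Sigma_i^*)^2$.
By independence, $\E(\Sigma^*)^2\le\sum_i(1+\E(\Sigma_i^*)^2)$, and induction gives $\E(\Sigma^*)^2\le j$.
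Markov's inequality and symmetry finish the proof.
\end{proof}

\begin{lemma}\label{lem:lip}
Fix the depth, label and name of the root. For any event concerning the output of an ideal run, its probability is a $\Lambda$-Lipschitz function of $\theta\in[\frac14,\frac34]$, where $\Lambda=5\sqrt n/L$.
\end{lemma}

\begin{proof}
A \emph{branch} consists of a child of a hub node and all its descendants that are reached without meeting a hub node.
Each branch has one Bernoulli$(\theta)$ label, and $\theta$ enters the run only through these labels.
Call a node of a branch \emph{deep} if it, or an ancestor in the same branch, has depth $L$.
A branch is \emph{opened} by the first call at one of its deep nodes that returns a node of depth $0$ or $2L$.

Before a branch is opened, all its nodes have depths in $\{1,\dots,2L-1\}$. They all have degree $2N$ and $\phi^*=0$.
So we may postpone drawing the label until the branch is opened.
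Let $K$ be the number of opened branches. We show that
\begin{equation}\label{eq:K}
\E_\theta K\le8n/L^2 .
\end{equation}

Fix $i$, and consider the $i$-th branch created, if there is one.
Let $n_i$ count the calls at its deep nodes, up to and including the call that opens it, or to the end of the run if it is never opened.
Generate the depth increments of these calls from a separate sequence of fair signs $\xi_1,\xi_2,\dots$, and condition on all other randomness.

Consider the fictitious run in which every call at a deep node of this branch returns another deep node, with degree $2N$ and $\phi^*=0$.
This run does not depend on the $\xi_j$.
It makes some number $m$ of such calls, and they form a fixed forest whose roots have depth $L$.
Put $\xi_j$ on the $j$-th edge of this forest.
Let $t$ be the first index at which the new node $v$ has $|\Sigma_v|=L$, with $t=\infty$ if there is none.
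Until the $t$-th of these calls is answered, the procedure sees the same thing in the actual and the fictitious run.
Hence the branch is opened if and only if $t\le m$, and $n_i=\min\{t,m\}$.

Lemma~\ref{lem:forest}, applied to the first $j$ edges, gives $\PP(t\le j)\le2j/L^2$ for $j\le m$. Therefore
\[
\E n_i=\sum_{j=0}^{m-1}\PP(t>j)\ge\frac12\min\Big\{m,\frac{L^2}4\Big\},
\qquad
\PP(t\le m)\le\frac4{L^2}\min\Big\{m,\frac{L^2}4\Big\}\le\frac8{L^2}\,\E n_i .
\]
Remove the conditioning and sum over $i$. Since $\sum_in_i\le n$, this proves \eqref{eq:K}.

Now record all names and depths, and record the label of each branch when it is opened. This record determines the output.
Given the past, only the recorded labels have a law that depends on $\theta$.
The divergence between Bernoulli$(\theta)$ and Bernoulli$(\theta')$ is at most $(\theta-\theta')^2/(\theta'(1-\theta'))\le\frac{16}3(\theta-\theta')^2$.
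By the chain rule and \eqref{eq:K}, the laws of the record satisfy
\[
\mathrm{KL}(\PP_\theta\,\|\,\PP_{\theta'})\le\frac{8n}{L^2}\cdot\frac{16}3(\theta-\theta')^2 .
\]
By Pinsker's inequality, their total variation distance is at most $\sqrt{64n/(3L^2)}\,|\theta-\theta'|\le\Lambda|\theta-\theta'|$.
\end{proof}

\paragraph{Step 5: covariance forces a total effect.}
Let $\tau=\E|\Yh^0-\Yh^1|$ in the ideal experiment. We prove that in this experiment
\begin{equation}\label{eq:covup}
\E[\Yh(Y-q/2)]\le135\,\frac{\sqrt n}L\,\tau .
\end{equation}

First we show that the mean output hardly depends on the starting point.
Let $h_\theta(j,s)$ be the mean output of a run from depth $j$ and label $s$. At depth $0$ it does not depend on $s$, and we write $h_\theta(0)$.
By Jensen's inequality,
\[
\frac1{3L}\sum_{j=1}^{3L}\E|h_\theta(j,\sigma)-h_\theta(j-1,\sigma)|\le\tau .
\]
So $\E|h_\theta(j,\sigma)-h_\theta(0)|\le3L\tau$ for every $j$.
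Since $\PP(\sigma=0\mid\theta)\ge1/4$, also $\E|h_\theta(j,0)-h_\theta(0)|\le12L\tau$.
The depth $D$ is independent of $(\theta,\sigma)$. With $\bar h(\theta)=\E_Dh_\theta(D,0)$, we obtain
\begin{equation}\label{eq:within}
\E|h_\theta(D,\sigma)-\bar h(\theta)|\le15L\tau .
\end{equation}

Next we show that it hardly depends on $\theta$.
Let $\Yh'$ be the output of an independent repetition of the factual run, with the same $\theta$ and the same root.
Both $\Yh$ and $\Yh'$ are at mean distance $\tau$ from the counterfactual output, so $\E|\Yh-\Yh'|\le2\tau$.
Let $p_{j,x,y}(\theta)$ be the probability that a run from depth $j$, label $0$ and name $x$ outputs more than $y$.
Use the identity $|\Yh-\Yh'|=\int_0^1|1\{\Yh>y\}-1\{\Yh'>y\}|\,dy$, and keep only the event $\sigma=0$. This gives
\begin{equation}\label{eq:fluct}
\E_{D,x}\int_0^1\E_\theta\big[p_{D,x,y}(\theta)(1-p_{D,x,y}(\theta))\big]\,dy\le4\tau .
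\end{equation}

Since $\Lambda\ge1$, every $\Lambda$-Lipschitz function $p:[\frac14,\frac34]\to[0,1]$ satisfies
\begin{equation}\label{eq:coin}
\E_\theta|p-\E_\theta p|\le6\Lambda\,\E_\theta[p(1-p)] .
\end{equation}
To see this, suppose first that $p$ takes the value $\frac12$.
Then $p\in[\frac14,\frac34]$ on an interval of length $1/(4\Lambda)$. So $\E_\theta[p(1-p)]\ge3/(32\Lambda)$, while the left side is at most $\frac12$.
Otherwise, by continuity and symmetry, we may assume that $p<\frac12$ everywhere. Then the left side is at most $2\E_\theta p\le4\E_\theta[p(1-p)]$.

We have $\bar h(\theta)=\E_{D,x}\int_0^1p_{D,x,y}(\theta)\,dy$. So Lemma~\ref{lem:lip}, \eqref{eq:fluct} and \eqref{eq:coin} give
\begin{equation}\label{eq:between}
\E|\bar h(\theta)-\E\bar h(\theta)|\le24\Lambda\tau=120\,\frac{\sqrt n}L\,\tau .
\end{equation}
The variable $Y-q/2$ is a function of $(D,\sigma)$, has mean zero, and has absolute value at most one. Hence
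\[
\E[\Yh(Y-q/2)]=\E\big[(h_\theta(D,\sigma)-\E\bar h(\theta))(Y-q/2)\big]\le\E|h_\theta(D,\sigma)-\E\bar h(\theta)| .
\]
Now \eqref{eq:covup} follows from \eqref{eq:within}, \eqref{eq:between} and $L\le\sqrt n/L$.

\paragraph{Step 6: conclusion.}
Let $\tau^*$ be the supremum of the total effect of the procedure over $\mathfrak M_\gamma$.
Inequality \eqref{eq:covup} holds for every seed and for all $M$ and $N$.
Average it over the seed, and transfer both sides to the real experiment by the coupling of Step~3. With \eqref{eq:covlow}, this gives
\[
2\cdot10^{-5}\le135\,\frac{\sqrt n}L\,(\tau^*+\eta)+\eta .
\]
Let $M,N\to\infty$, so that $\eta\to0$. By \eqref{eq:L},
\[
\tau^*\ge\frac{2\cdot10^{-5}}{135\cdot12}\,r(n,\gamma)>10^{-8}\,r(n,\gamma).
\]
So some model in $\mathfrak M_\gamma$ has total effect at least $10^{-8}\,r(n,\gamma)$. \qed

\end{document}
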